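# How much can inequalities with small right hand side raise the fractional chromatic bound?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set covering and set packing formulations of graph coloring have the same linear programming bound, the fractional chromatic number. We add to each formulation all valid inequalities with nonnegative integer coefficients and right hand side at most $r$, and study the supremum, over all graphs, of the factor by which this bound grows. For the covering formulation it is $r$. For the packing formulation we prove that it is exactly $2$ when $r=1$, which is the case of the clique facets, and that it is $\ln r+O(\ln\ln r)$ as $r\to\infty$. The majority set cliques of Hansen, Labbé and Schindl give a factor of at most $5/3$. As a consequence, if the chromatic number of a graph is $g$ times its fractional chromatic number and $g$ is large, then its packing polytope has a facet whose right hand side, in any integer form, exceeds $e^g/g^{14}$.

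Keywords: Graph coloring, set packing, clique facets, fractional chromatic number, worst-case analysis

## 1 Introduction

Branch-and-price algorithms for the chromatic number $\chi(G)$, introduced by Mehrotra and Trick [MT96], associate variables to the stable sets of $G$ and use the fractional chromatic number $\chi_f(G)$ as a lower bound. Hansen, Labbé and Schindl [HLS09] study a covering and a packing version of this model and identify facets with small coefficients for both. For the packing polytope they describe the majority set cliques, and show that there are many other clique facets. The cuts that they tested raised the bound very little. This suggests the following question: *how much could be gained by adding all inequalities with small right hand side at once?*

Worst-case comparisons of this kind go back to Goemans [Goe95]. Bodur, Del Pia, Dey, Molinaro and Pokutta [BDD+18] carry them out for Chvátal–Gomory and aggregation cuts in packing and covering programs. Chan and Lau [CL12] show that clique inequalities reduce the integrality gap of unweighted $k$-set packing to at most $(k+1)/2$. Such ratios for the packing objective do not answer our question, because the number of colors is $|V|$ minus that objective. For set covering, Bienstock and Zuckerberg [BZ04] enforce all inequalities with bounded right hand side by a linear program of polynomial size. For the packing formulation, the only earlier general bound that we know is the inequality $\chi(G)\le(1+\ln\alpha(G))\chi_f(G)$ of Lovász [Lov75], which grows with the stability number $\alpha(G)$. Our bounds do not depend on the graph.

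In Section 2, we define the largest factors $\rho^{cov}(r)$ and $\rho^{pack}(r)$ that can be gained with right hand sides at most $r$. In Section 3, we give an averaging lemma for Kneser graphs and observe that $\rho^{cov}(r)=r$. In Section 4, we prove that $\rho^{pack}(1)=2$, and that majority set cliques alone gain at most $5/3$. Section 5 contains the main result: for all sufficiently large $r$,

$$\ln r-3\ln\ln r-3\;\le\;\rho^{pack}(r)\;\le\;\ln r+13\ln\ln r+10. \tag{1}$$

Thus the right hand side plays the role of $\alpha(G)$ in Lovász's bound, although each inequality may involve arbitrarily many vertices. Section 6 concludes with open questions.

## 2 Notations and formulations

Let $G=(V,E)$ be a graph with $V\neq\emptyset$. We write $\mathcal S$ for its nonempty stable sets, $\mathcal S_2$ for those of size at least 2, and $\mathcal S_{max}$ for the maximal ones. For $w\in\mathbb R^V$ we put $w(U)=\sum_{v\in U}w_v$. We denote by $V_p$ a random subset of $V$ that contains each vertex independently with probability $p$.

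A *fractional partition* is a vector $y\in\mathbb R_+^{\mathcal S}$ with

$$\sum_{S\ni v}y_S=1\qquad\forall v\in V. \tag{2}$$

Its *weight* is $|y|=\sum_Sy_S$. The minimum weight is $\chi_f(G)$, which is also the value of the linear relaxation of the covering formulation [HLS09].

The *covering polytope* is the convex hull of the incidence vectors of the subfamilies of $\mathcal S_{max}$ that cover $V$. For an integer $r\ge1$, let $\chi_r^{cov}(G)$ be the minimum of $\sum_Sx_S$ over those $x\in[0,1]^{\mathcal S_{max}}$ that satisfy every valid inequality $\sum_S\alpha_Sx_S\ge\beta$ with nonnegative integer data and $\beta\le r$.

The *packing polytope* is the convex hull of the incidence vectors of the families of pairwise disjoint members of $\mathcal S_2$. The packing formulation treats the singleton variables in (2) as slacks and maximizes $\sum_{S\in\mathcal S_2}(|S|-1)y_S=|V|-|y|$. Let $\chi_r^{pack}(G)$ be the minimum weight of a fractional partition that satisfies every valid inequality $\sum_{S\in\mathcal S_2}\alpha_Sy_S\le\beta$ of the packing polytope with nonnegative integer data and $\beta\le r$.

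Both numbers lie between $\chi_f(G)$ and $\chi(G)$. We set

$$\rho^{cov}(r)=\sup_G\frac{\chi_r^{cov}(G)}{\chi_f(G)},\qquad \rho^{pack}(r)=\sup_G\frac{\chi_r^{pack}(G)}{\chi_f(G)}.$$

We use the classical description of packing inequalities by superadditive functions. A *game* is a function $a:2^V\to\mathbb Z_+$ such that $a(U\cup U')\ge a(U)+a(U')$ whenever $U\cap U'=\emptyset$. Its *value* is $a(V)$. A game is nondecreasing and has $a(\emptyset)=0$. We write $a\cdot y=\sum_{S\in\mathcal S}a(S)y_S$.

**Lemma 1** *A fractional partition $y$ is feasible for $\chi_r^{pack}(G)$ if and only if $a\cdot y\le a(V)$ for every game $a$ of value at most $r$.*

**Proof.** *Sufficiency.* Given a valid inequality with data $\alpha,\beta$, let $a(U)$ be the largest $\alpha$-weight of a family of disjoint members of $\mathcal S_2$ contained in $U$. This is a game with $a(V)\le\beta$ and $a(S)\ge\alpha_S$. Hence $a\cdot y\le a(V)$ implies the inequality.

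*Necessity.* Given $a$, the function $a'(U)=a(U)-\sum_{v\in U}a(\{v\})$ is a game of value at most $r$ that vanishes on singletons. So $a'\cdot y\le a'(V)$ is one of the imposed inequalities. Adding the equations (2) with multipliers $a(\{v\})$ gives $a\cdot y\le a(V)$. ■

## 3 Kneser graphs and the set covering formulation

The vertices of the Kneser graph $K(m,k)$ are the $k$-subsets of $\{1,\dots,m\}$, and two of them are adjacent if they are disjoint. The vertices containing a given element form a stable set. Giving weight $1/k$ to these $m$ sets shows that $\chi_f(K(m,k))\le m/k$.

For a family $U$ of $k$-sets, let $\tau(U)$ be the minimum size of a set meeting all its members. This function is nondecreasing and subadditive, and $\tau(U)\le|U|$. If $H$ is a family of $k$-subsets of an $h$-set, a *copy* of $H$ is its image under an injection of the $h$-set into $\{1,\dots,m\}$. A copy is thus a set of vertices of $K(m,k)$.

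**Lemma 2** *Let $H$ be a nonempty family of $k$-subsets of an $h$-set, where $k\ge2$. Let $G=K(m,k)$ with $m\ge\max(h,|H|k^4)$. If $y\in\mathbb R_+^{\mathcal S}$ satisfies*

$$\sum_{S}\tau(S\cap X)\,y_S\ge\tau(H) \tag{3}$$

*for every copy $X$ of $H$, then $|y|\ge\frac{k\,\tau(H)}{h}\,\chi_f(G)$.*

**Proof.** Choose the injection uniformly at random. We claim that $\mathbb E\,\tau(S\cap X)\le h/m$ for every stable set $S$.

If all members of $S$ contain an element $i$, then $\tau(S\cap X)\le1$, and $\tau(S\cap X)=0$ unless $i$ is in the image of the injection. The claim follows in this case.

Otherwise fix $F\in S$, and for each $i\in F$ fix $F_i\in S$ with $i\notin F_i$. Every member of $S$ contains some $i\in F$ together with some $j\in F_i$. Hence $|S|\le k^2\binom{m-2}{k-2}$, and

$$\mathbb E\,\tau(S\cap X)\le\mathbb E|S\cap X|=\frac{|H||S|}{\binom mk}\le\frac{|H|k^4}{m^2}\le\frac1m .$$

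Averaging (3) now gives $|y|\ge m\,\tau(H)/h$. ■

The covering formulation is easily settled, and serves as a point of comparison.

**Proposition 1** *For every $r\ge1$, $\rho^{cov}(r)=r$.*

**Proof.** Let $x$ be an optimal fractional cover and put $z_S=\min(1,rx_S)$. Consider a valid inequality with data $\alpha$ and $\beta\le r$. If the sets $S$ with $z_S=1$ or $\alpha_S=0$ cover $V$, then validity gives $\sum\alpha_Sz_S\ge\beta$. Otherwise there is a vertex $v$ such that $z_S=rx_S$ and $\alpha_S\ge1$ for all $S\ni v$, so $\sum\alpha_Sz_S\ge r$. Hence $\rho^{cov}(r)\le r$.

Conversely, let $H$ consist of all $k$-subsets of a $(k+r-1)$-set, so that $\tau(H)=r$. The inequalities (3) are valid for the covering polytope, by subadditivity of $\tau$. Lemma 2 gives $\rho^{cov}(r)\ge kr/(k+r-1)$, and we let $k\to\infty$. ■

## 4 Packing inequalities with right hand side equal to 1

The valid inequalities with $\beta=1$ are the *clique inequalities* $\sum_{S\in\mathcal C}y_S\le1$, where the members of $\mathcal C\subseteq\mathcal S_2$ pairwise intersect. Those with $\mathcal C$ maximal define facets [Pad73]. So $\chi_1^{pack}(G)$ is the bound given by all clique facets.

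### 4.1 All clique facets

Given a fractional partition $x$, draw $B=V_{1/2}$ and replace each stable set $A$ by $A\cap B$ and $A\setminus B$, both with weight $x_A$. Discard empty sets and take the expectation. The result is a fractional partition $x'$ with $|x'|\le2|x|$, which we call the *halving* of $x$.

**Proposition 2** *The halving of a fractional partition satisfies all clique inequalities. Hence $\chi_1^{pack}(G)\le2\chi_f(G)$ for every graph $G$.*

Since $x'_S$ is nonincreasing in $S$, this can also be deduced from Kleitman's weighted form of Chvátal's conjecture, recently proved by Chang, Liu and Liu [CLL26]. The case needed here has a short direct proof. The function $f$ below and the use of its Fourier weights are as in [FKKK18, EFF26].

**Proof.** Let $a$ be a game of value 1; games of value 0 vanish identically. For $A,B\subseteq V$ put $f_A(B)=a(A\cap B)-a(A\setminus B)$, and let $f=f_V$. At most one of the two terms of $f_A(B)$ is nonzero. Taking norms with respect to $B=V_{1/2}$, we therefore have

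$$a\cdot x'=\sum_Ax_A\|f_A\|^2 .$$

If $a(A\cap B)=1$, then $a(B)=1$ and $a(V\setminus B)=0$. By symmetry, $f$ agrees with $f_A$ wherever $f_A\ne0$, so $\langle f_A,f\rangle=\|f_A\|^2$.

Expand $f$ in the orthonormal basis $B\mapsto(-1)^{|B\cap T|}$, $T\subseteq V$. As $f_A$ depends only on $B\cap A$, the Cauchy–Schwarz inequality gives $\|f_A\|^2\le\sum_{T\subseteq A}\hat f(T)^2$. Moreover $\hat f(\emptyset)=0$. By (2),

$$a\cdot x'\le\sum_{T\ne\emptyset}\hat f(T)^2\sum_{A\supseteq T}x_A\le\|f\|^2\le1,$$

and Lemma 1 applies. ■

**Proposition 3** *Let $G=K(m,k)$ with $k\ge2$ and $m\ge(k+1)k^4$. Then $\chi_1^{pack}(G)\ge\frac{2k}{k+1}\chi_f(G)$. Consequently $\rho^{pack}(1)=2$.*

**Proof.** Let $y$ be feasible for $\chi_1^{pack}(G)$, and let $X=\{v_1,\dots,v_n\}$ be a set of $n\ge2$ vertices. For $2\le j\le n$ put $X_j=\{v_1,\dots,v_{j-1}\}$, and consider the family of Hilton–Milner type

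$$\mathcal W_j=\{U:X_j\subseteq U\}\cup\{U:v_j\in U,\ U\cap X_j\ne\emptyset\}.$$

It is intersecting and closed under supersets, so its indicator is a game of value 1. Subtracting equation (2) for $v_j$ from the inequality of this game gives

$$\sum_{S\supseteq X_j,\ v_j\notin S}y_S\;\le\sum_{S\cap X_j=\emptyset,\ v_j\in S}y_S .$$

Sum over $j$. The left side then counts once each set that contains $v_1$ but not all of $X$. The right side counts once each set that meets $X$ but avoids $v_1$. Using (2) for $v_1$ on both sides, we obtain

$$\sum_{S\cap X\ne\emptyset}y_S+\sum_{S\supseteq X}y_S\ge2. \tag{4}$$

Let $H$ consist of all $k$-subsets of a $(k+1)$-set. Then $\tau(H)=2$, while $\tau=1$ on every nonempty proper subfamily. For a copy $X$ of $H$, inequality (4) is therefore (3). Lemma 2 gives the first claim. The second follows from Proposition 2 by letting $k\to\infty$. ■

### 4.2 Majority set cliques

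The *majority set clique* of a nonempty set $X\subseteq V$ is $\mathcal C_X=\{S\in\mathcal S_2:|S\cap X|\ge(|X|+1)/2\}$, see [HLS09]. These cliques do not suffice to approach the factor 2.

**Proposition 4** *Every graph $G$ has a fractional partition of weight at most $\frac53\chi_f(G)$ that satisfies all majority set clique inequalities.*

**Proof.** Let $x$ be an optimal fractional partition, $x'$ its halving, and $y=\frac13x+\frac23x'$. Then $|y|\le\frac53\chi_f(G)$. The case $|X|=1$ follows from (2). If $|X|$ is even, then $\mathcal C_X\subseteq\mathcal C_{X\setminus\{v\}}$ for $v\in X$. So assume $|X|=2m-1$ with $m\ge2$.

Let $A$ be a stable set and $n=|A\cap X|$. If $n<m$, then $A$ contributes nothing to $\sum_{S\in\mathcal C_X}y_S$. Otherwise it contributes $x_A\left(\frac13+\frac23\varphi(n)\right)$, where $\varphi(n)=2\,\mathbb P(\mathrm{Bin}(n,\frac12)\ge m)$.

The increments $\varphi(n+1)-\varphi(n)=\binom n{m-1}2^{-n}$ are nondecreasing for $m-1\le n\le2m-2$. Since $\varphi(m-1)=0$ and $\varphi(2m-1)=1$, convexity gives

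$$\frac13+\frac23\varphi(n)\le1-\frac{2(2m-1-n)}{3m}\le\frac n{2m-1},$$

where the last step uses $m\ge2$. The total is thus at most $\sum_Ax_A|A\cap X|/|X|=1$. ■

As $12/7>5/3$, the other clique facets give a strictly better bound on $K(m,6)$ for large $m$.

## 5 Packing inequalities with right hand side larger than 1

In this section $r$ exceeds a sufficiently large absolute constant, and $\ell=\lceil\ln r\rceil$.

### 5.1 The lower bound

We use the standard random construction of hypergraphs with large transversal number, see [Alo90].

**Proposition 5** *For all sufficiently large $r$, $\rho^{pack}(r)\ge\ln r-3\ln\ln r-3$.*

**Proof.** Put $k=\ell^2$, $h=\ell^3$ and $t=\lfloor(\ell-2)\ln(r/h)\rfloor\le\ell^2$. A fixed $t$-subset of an $h$-set is disjoint from a uniformly random $k$-subset with probability

$$\prod_{i=0}^{t-1}\Big(1-\frac k{h-i}\Big)\ge\Big(1-\frac1{\ell-1}\Big)^t\ge e^{-t/(\ell-2)}\ge\frac hr .$$

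Draw $r$ such $k$-subsets independently. The expected number of $t$-sets meeting all of them is at most $2^he^{-h}<1$. So there is a family $H$ with $|H|\le r$ and $\tau(H)\ge t+1$.

For a copy $X$ of $H$, the function $a(U)=|U\cap X|-\tau(U\cap X)$ is a game of value at most $r$. By (2), the inequality $a\cdot y\le a(V)$ is equivalent to (3). Lemmas 1 and 2 give

$$\rho^{pack}(r)\ge\frac{t+1}{\ell}\ge\Big(1-\frac2\ell\Big)\ln\frac r{\ell^3}\ge\ln r-3\ln\ell-2,$$

and the claim follows. ■

The plan for the upper bound is as follows. Randomized rounding with about $\chi_f(G)\ln r$ colors leaves each vertex uncolored with probability $\varepsilon\ll1/r$. Dividing the average partial coloring by $1-\varepsilon$ gives a fractional partition that violates the inequality of a game of value $b$ by at most $\varepsilon b$. To remove this violation, we mix in a small amount of colorings whose classes are split at random. Either splitting lowers the left hand side enough, or the game is nearly additive. The next two subsections analyze the second case.

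### 5.2 Games that lose little under random splitting

Fix a game $a$ of value $b$, and define

$$\sigma(p)=bp-\mathbb E\,a(V_p),\qquad\sigma_j=\sigma(2^{-j}),\qquad\bar\sigma=\sum_{j\ge1}\sigma_j .$$

Suppose that the vertices are put independently into cells $U_1,\dots,U_n$ with probabilities $p_1,\dots,p_n$. The *loss* $\Delta=b-\sum_qa(U_q)$ is a nonnegative integer, and

$$\mathbb E\Delta=\sum_q\sigma(p_q). \tag{5}$$

In particular $0\le\sigma_j\le b2^{-j}$. The function $\sigma$ is continuous and vanishes at 0 and 1. Superadditivity of $a$ gives $\sigma(p+p')\le\sigma(p)+\sigma(p')$ for $p+p'\le1$. Writing $p$ in binary, we get $\sigma(p)\le\bar\sigma$ for all $p\in[0,1]$.

The next lemma is a linearity test, in the spirit of [BCH+96] and of direct sum testing [BP21]. We apply Fourier analysis to the Lovász extension of $a$, taken modulo 1.

**Lemma 3** *For every integer $J\ge1$ there is $w\in\mathbb Z^V$ such that*

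$$\sum_{j=1}^J\mathbb P\big(a(V_{2^{-j}})\ne w(V_{2^{-j}})\big)\le160\,J\bar\sigma .$$

**Proof.** For $c\in[0,1)^V$ let

$$Q_t(c)=\{v:c_v\ge t\},\qquad F(c)=\int_0^1a(Q_t(c))\,dt,\qquad f(c)=e^{2\pi\mathrm iF(c)} .$$

View $f$ as a function on the torus $(\mathbb R/\mathbb Z)^V$. Its Fourier coefficients satisfy $\sum_{w\in\mathbb Z^V}|\hat f(w)|^2=1$.

Fix $p$. Draw independently $X=V_p$, a uniform $c\in[0,1)^V$ and a uniform $\theta\in[0,1)$. Put $c'=c+\theta\mathbf 1_X\bmod1$ and $N=X\cap Q_{1-\theta}(c)$. For $t\in[0,1)$ put $t'=t-\theta\bmod1$, and let $X_t=X$ if $t<\theta$ and $X_t=\emptyset$ otherwise. Then

$$\mathbf 1_{Q_t(c')}+\mathbf 1_{X\cap Q_t(c)}+\mathbf 1_N=\mathbf 1_{Q_t(c)}+\mathbf 1_{X\cap Q_{t'}(c)}+\mathbf 1_{X_t}. \tag{6}$$

This is clear outside $X$. For $v\in X$ it follows because $c'_v\ge t$ means $c_v\in[t',1-\theta)$ when $t\ge\theta$, and $c_v\notin[1-\theta,t')$ when $t<\theta$.

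For fixed $t$ and $\theta$, classify the vertices by membership in $X$ and by the position of $c_v$ relative to $t$, $t'$ and $1-\theta$. This gives a random partition into at most 8 cells. By (5), its loss satisfies $\mathbb E\Delta\le8\bar\sigma$. If $U$ is a union of cells, then $a(U)$ exceeds the sum of $a$ over these cells by an amount between 0 and $\Delta$. All six sets in (6) are unions of cells. Hence the sum of $a$ over the three sets on the left differs by at most $3\Delta$ from the sum over those on the right.

Integrate over $t$. The terms $a(X\cap Q_t(c))$ and $a(X\cap Q_{t'}(c))$ have the same integral, so

$$\mathbb E\,\big|F(c')-F(c)-\theta a(X)+a(N)\big|\le24\bar\sigma .$$

Since $a(N)$ is an integer, the number $\mathbb E\big[f(c')\overline{f(c)}\,e^{-2\pi\mathrm i\theta a(X)}\big]$ is within $48\pi\bar\sigma\le160\bar\sigma$ of 1. By Parseval's identity, followed by integration over $\theta$, this number equals

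$$\sum_w|\hat f(w)|^2\,\mathbb E\,e^{2\pi\mathrm i\theta(w(X)-a(X))}=\sum_w|\hat f(w)|^2\,\mathbb P\big(a(X)=w(X)\big).$$

Thus $\sum_w|\hat f(w)|^2\,\mathbb P(a(V_p)\ne w(V_p))\le160\bar\sigma$ for every $p$. The weights $|\hat f(w)|^2$ do not depend on $p$. Summing over $p=2^{-1},\dots,2^{-J}$ shows that some $w$ satisfies the claim. ■

### 5.3 Absorbing sets

Lemma 3 concerns random subsets of $V$, whereas color classes can be arbitrary. To bridge this gap, let $w\in\mathbb Z_+^V$ with $w(V)=b$. Call $Z\subseteq V$ *absorbing* if $a(U)\ge w(U)$ for all $U\supseteq Z$. Supersets of an absorbing set are absorbing. If $Z$ is absorbing, then

$$a(T)\le b-a(V\setminus T)\le w(T)\qquad\text{for every }T\subseteq V\setminus Z. \tag{7}$$

Call a set $B$ *exact* if $a(B)=w(B)$, and let $\xi_j$ be the probability that $V_{2^{-j}}$ is not exact.

**Lemma 4** *Let $w\in\mathbb Z_+^V$ with $w(V)=b$, and let $1\le d\le J$ be integers. Suppose that $\sum_{j=1}^J\xi_j\le\xi$ and $b2^{-J}\le\xi$. Then $V_{2^{-d}}$ is absorbing with probability at least $1-160\cdot2^d\xi$.*

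**Proof.** We may assume $160\cdot2^d\xi<1$. Let $R=\{v:w_v>0\}$, so that $|R|\le b$.

*Step 1: a density for each vertex of $R$.* Let $j\le J$ and $p=2^{-j}$. Call $v\in R$ *$j$-hard* if $V_p\cup\{v\}$ is exact with probability less than $1/2$. Suppose that there are $m_j$ such vertices, and that $N$ of them lie in $V_p$. By the Cauchy–Schwarz inequality,

$$\frac{m_jp}2\le\mathbb E\big[N\,\mathbf 1(V_p\text{ is not exact})\big]\le\sqrt{\xi_j\,(m_jp+m_j^2p^2)} .$$

As $\xi_j\le1/8$, this gives $m_j2^{-j}\le8\xi_j$. In particular $m_d=0$.

For $v\in R$, let $j(v)$ be the largest $j\in\{d,\dots,J\}$ for which $v$ is not $j$-hard, and put $p_v=2^{-j(v)}$. If $j(v)<J$, then $v$ is $(j(v)+1)$-hard. Therefore

$$\sum_{v\in R}p_v\le b2^{-J}+\sum_{j=d+1}^J2m_j2^{-j}\le17\xi<\frac{2^{-d}}8 . \tag{8}$$

*Step 2: three likely events.* Give the vertices independent uniform positions in $[0,1)$, and write $V(I)$ for the set of vertices with position in $I$. Let $I_0=[0,2^{-d})$ and $Z=V(I_0)$. By an *interval* we now mean a half-open dyadic subinterval of $I_0$ of length at least $2^{-J}$. The *parent* of an interval $I\ne I_0$ is the interval of twice its length that contains it. Let $D$ be the union of the parents of all intervals $I\ne I_0$ for which $V(I)$ is not exact. Consider the following events.

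1. $Z$ is exact.
2. $D$ has measure at most $2^{-d}/8$.
3. For each $v\in R$, the set $V(I)\cup\{v\}$ is exact for at least a quarter of the intervals $I$ of length $p_v$.

The first fails with probability at most $\xi$. The expected measure of $D$ is at most $2\cdot2^{-d}\xi$, so the second fails with probability at most $16\xi$.

For the third, fix $v$ and put $p=p_v\le1/2$ and $n=2^{-d}/p$. Let $\psi(B)$ be the indicator that $B\cup\{v\}$ is exact, and let $M$ be the sum of $\psi(V(I))$ over the $n$ intervals of length $p$. Then $\mathbb EM\ge n/2$. Expand $\psi$ in the functions $\prod_{u\in T}\frac{\mathbf 1_B(u)-p}{\sqrt{p(1-p)}}$, $T\subseteq V$, which form an orthonormal basis for $B=V_p$. For distinct intervals $I,I'$ of length $p$ we obtain

$$\mathrm{Cov}\big(\psi(V(I)),\psi(V(I'))\big)=\sum_{T\ne\emptyset}\hat\psi(T)^2\Big(\frac{-p}{1-p}\Big)^{|T|}\le\frac p{1-p}\mathrm{Var}\,\psi\le\frac p{4(1-p)} .$$

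Since $(n-1)p\le1-p$, it follows that $\mathrm{Var}\,M\le n/2$. Chebyshev's inequality gives $\mathbb P(M<n/4)\le8/n=8\cdot2^dp_v$. By (8), the third event fails with probability at most $136\cdot2^d\xi$. Hence all three events hold with probability at least $1-160\cdot2^d\xi$.

*Step 3: on these events, $Z$ is absorbing.* Treat the vertices $v\in R$ in order of nonincreasing $p_v$. For each, choose an interval $I_v$ of length $p_v$ such that $V(I_v)\cup\{v\}$ is exact, and $I_v$ is contained neither in $D$ nor in a previously chosen interval. This is possible: the candidates given by event 3 have total length at least $2^{-d}/4$, and by event 2 and (8) the excluded ones have smaller total length. The chosen intervals are pairwise disjoint, because they are dyadic and their lengths do not increase.

Let $U\supseteq Z$ and $R'=(R\cap U)\setminus Z$. If $R'=\emptyset$, then $a(U)\ge a(Z)=w(Z)=w(U)$. Otherwise, partition $I_0\setminus\bigcup_{v\in R'}I_v$ into maximal intervals. The parent of each such interval $I$ contains some $I_v$, and so is not contained in $D$. Hence $V(I)$ is exact. These sets $V(I)$, together with the sets $V(I_v)\cup\{v\}$ for $v\in R'$, partition $Z\cup R'$ into exact sets. Superadditivity gives $a(U)\ge w(Z\cup R')=w(U)$. ■

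We combine the two lemmas in terms of the single parameter

$$s=\sum_{j\ge1}\frac{\sigma_j}{j^2} .$$

**Lemma 5** *Let $r$ be sufficiently large, and let $a$ be a game of value $b\le r$ with $s<\ell^{-12}$. Then there is $w\in\mathbb Z_+^V$ with $w(V)=b$ for which $V_{1/\ell}$ fails to be absorbing with probability at most $s/(4\ell^2r)$.*

**Proof.** There are finitely many candidates for $w$. It therefore suffices to prove the claim with $s$ replaced by an arbitrary $u$ such that $s<u<\ell^{-12}$.

Let $J=\lceil\log_2(r/u)\rceil$, and choose $d$ with $\ell^2\le2^d<2\ell^2$. Then $d\le J$ and

$$\bar\sigma\le J^2u+b2^{-J}\le2J^2u .$$

Lemma 3 gives $w\in\mathbb Z^V$ with $\sum_{j=1}^J\xi_j\le\xi:=320J^3u$. Also $b2^{-J}\le u\le\xi$. From $\ell<u^{-1/12}$ we get $J=O(u^{-1/12})$ and $2^d=O(u^{-1/6})$, with absolute constants. Hence $2^d\xi=O(u^{7/12})$. For large $r$ we thus have $160\cdot2^d\xi\le\sqrt u$, $\xi_1<1/4$ and $\sigma_1<1/4$.

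Suppose that $w_v<0$ for some $v$. As $a$ is nondecreasing, $B$ and $B\cup\{v\}$ cannot both be exact when $v\notin B$. This would give $\xi_1\ge1/2$, so $w\ge0$. Next, $2\xi_1+2\sigma_1<1$. By (5) and the integrality of the loss, some partition of $V$ into two exact sets has loss zero. So $w(V)=b$.

By Lemma 4, $V_{2^{-d}}$ fails to be absorbing with probability at most $\sqrt u$. The union of $\ell$ independent copies of this set is distributed as $V_p$ for some $p\le1/\ell$. So $V_{1/\ell}$ fails with probability at most

$$u^{\ell/2}\le u\,\ell^{12-6\ell}\le\frac u{4\ell^2r},$$

where the last step holds for large $r$ because $r\le e^\ell$. ■

### 5.4 The upper bound

**Proposition 6** *There is an absolute constant $r_0$ such that, for every $r\ge r_0$ and every graph $G$,*

$$\chi_r^{pack}(G)\le(\ln r+13\ln\ln r+10)\,\chi_f(G).$$

**Proof.** *Construction.* Let $x$ be an optimal fractional partition, and put $L=\lceil\ln r+13\ln\ell+4\rceil\le2\ell$. We build a random partial coloring in $L$ rounds, with all random choices independent. In round $i$:

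1. select each stable set $A$ with probability $1-e^{-x_A}$, and draw $Z_i=V_{1/\ell}$;
2. let $T_i$ be the set of uncolored vertices that lie in a selected set but not in $Z_i$;
3. assign each vertex of $T_i$ to a selected set containing it, and use one new color for each set that receives a vertex.

The expected number of colors is at most $L\chi_f(G)$. By (2), each vertex lies outside $T=T_1\cup\dots\cup T_L$ with the same probability

$$\varepsilon=e^{-L}\Big(1+\frac{e-1}\ell\Big)^L\le e^{4-L}\le\frac1{\ell^{13}r} .$$

For $j\ge0$, give the vertices uniform labels in $\{1,\dots,2^j\}$, independently of each other and of the coloring. Split each color class according to the labels. Let $y^j\in\mathbb R_+^{\mathcal S}$ be the expected incidence vector of the resulting family of nonempty classes. Then $\sum_{S\ni v}y^j_S=1-\varepsilon$ for all $v$, and $|y^j|\le2^jL\chi_f(G)$. Define

$$\gamma_j=\frac1{\ell j^22^j}\quad(j\ge1),\qquad\gamma_0=1-\sum_{j\ge1}\gamma_j,\qquad y=\frac1{1-\varepsilon}\sum_{j\ge0}\gamma_jy^j .$$

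The vector $y$ is a fractional partition. For large $r$,

$$|y|\le\frac{(1+2/\ell)L}{1-\varepsilon}\,\chi_f(G)\le(\ln r+13\ln\ln r+10)\,\chi_f(G).$$

*Feasibility.* Let $a$ be a game of value $b\le r$. Let $Y_j$ be the sum of $a$ over the split classes that define $y^j$, so that $\mathbb EY_j=a\cdot y^j$. By Lemma 1, we have to prove

$$\sum_{j\ge0}\gamma_j\,\mathbb EY_j\le(1-\varepsilon)b. \tag{9}$$

Let $\Delta_j$ be the loss of the partition of $V$ by the $2^j$ labels. Grouping the split classes by label, or by round, gives

$$Y_j\le b-\Delta_j,\qquad Y_j\le\sum_{i=1}^La(T_i). \tag{10}$$

Moreover $\Delta_0=0$, and by (5),

$$\sum_{j\ge0}\gamma_j\,\mathbb E\Delta_j=\sum_{j\ge1}\gamma_j2^j\sigma_j=\frac s\ell . \tag{11}$$

If $s\ge\ell^{-12}$, then the left side of (9) is at most $b-\ell^{-13}\le b-\varepsilon r$, and (9) holds.

Assume now that $s<\ell^{-12}$, and take $w$ from Lemma 5. Let $\mathcal A$ be the event that $w(T)=b$. It is independent of the labels. Since $w$ has at most $b$ nonzero entries, $\mathbb P(\mathcal A)\ge1-\varepsilon b\ge1/2$. Let $\mathcal B$ be the event that some $Z_i$ is not absorbing. Then $\mathbb P(\mathcal B)\le Ls/(4\ell^2r)\le s/(2\ell r)$. We claim that

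$$Y_j\le w(T)-\mathbf 1_{\mathcal A}\Delta_j+b\,\mathbf 1_{\mathcal B}.$$

If $\mathcal A$ or $\mathcal B$ occurs, this follows from the first inequality in (10). If neither occurs, then (7) gives $a(T_i)\le w(T_i)$ for every $i$, and the claim follows from the second inequality in (10).

Finally, $\mathbb E\,w(T)=(1-\varepsilon)b$. Taking expectations and using (11), we obtain

$$\sum_{j\ge0}\gamma_j\,\mathbb EY_j\le(1-\varepsilon)b-\frac s{2\ell}+\frac s{2\ell},$$

which is (9). ■

Propositions 5 and 6 prove (1). As $\rho^{pack}$ is nondecreasing, it is finite for every $r$. We also obtain a statement about each individual graph with a large gap.

**Proposition 7** *There is an absolute constant $g_0$ such that, if $g=\chi(G)/\chi_f(G)\ge g_0$, then the packing polytope of $G$ has a facet whose right hand side, in every representation with integer data, exceeds $e^g/g^{14}$.*

**Proof.** Let $r=\lfloor e^g/g^{14}\rfloor$. The packing polytope is full-dimensional and down-monotone, so its facets other than $y_S\ge0$ have nonnegative coefficients. If all of these could be written with integer data and right hand side at most $r$, we would have $\chi_r^{pack}(G)=\chi(G)$. Proposition 6 would then give $g\le g-14\ln g+13\ln g+10$, which is false for large $g$. ■

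For instance, consider the Mycielski graphs, the hardest instances for their size in [HLS09]. Each step of their construction adds 1 to $\chi$ and $1/\chi_f$ to $\chi_f$ [LPU95], so $\chi_f\sim\sqrt{2\chi}$. Their packing polytopes therefore have facets with right hand side at least $\exp\big((1-o(1))\sqrt{\chi/2}\big)$.

## 6 Conclusion

Although the two formulations have equivalent linear relaxations, they respond differently to inequalities with small right hand side. For $r=1$ the covering formulation gains nothing, while the best factor for the packing formulation is exactly 2. Approaching this factor requires cliques other than the majority set cliques. For large $r$ the order is reversed, with a factor $r$ for covering and only $\ln r+O(\ln\ln r)$ for packing.

We have not determined $\rho^{pack}(r)$ exactly for any $r\ge2$, and we do not know whether $\rho^{pack}(r)-\ln r$ is bounded. It also remains open whether $5/3$ is the best constant in Proposition 4.
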